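\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\m{{\mathfrak m}}
\def\s{{\mathfrak s}}
\def\B{{\mathcal B}}
\def\LL{{\mathcal L}}
\def\PP{{\mathcal P}}
\def\Ric{{\rm Ric}}
\def\ep{\varepsilon}

\begin{document}

\title[Pisier's inequality and Ricci curvature]
{A sharp finite-dimensional form of Pisier's inequality \\
under positive Ricci curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a compact connected manifold without boundary, of dimension $n\geq2$ and with
$\Ric\geq n-1$, Pisier's inequality for deviations from the mean holds with a
uniformly distributed unit tangent vector in place of the Gaussian vector, for
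functions with values in any Banach space. The constant is still $\pi/2$, and it
is optimal in every dimension. We also treat weighted manifolds, prove a two-point
version in which the velocity has a Cauchy distribution, and obtain a sharp bound
for the mean distance in an arbitrary continuous Finsler metric on such a manifold.
\end{abstract}

\maketitle
\tableofcontents

\section{{\bf Pisier's inequality in Gauss space and on the sphere}}\label{INTRO}

\noindent
Let $E$ be a real Banach space, and let $\Psi:E\to[0,\infty)$ be a continuous convex
function. We keep this notation throughout. A theorem of G. Pisier \cite{P} asserts
that, for independent standard Gaussian vectors $X,Y$ in $\R^n$ and any smooth
$f:\R^n\to E$,
\begin{equation}\label{P1}
\E\,\Psi(f(Y)-f(X))\leq \E\,\Psi\Big(\frac{\pi}{2}\,df(X)Y\Big).
\end{equation}
When $f(X)$ is integrable, it follows that
\begin{equation}\label{P2}
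\E\,\Psi(f(X)-\E f(X))\leq \E\,\Psi\Big(\frac{\pi}{2}\,df(X)Y\Big).
\end{equation}
In B. Maurey's proof, one differentiates $f$ along the arc $X\cos s+Y\sin s$,
$0\leq s\leq\frac\pi2$, on which the joint law of position and velocity does not change.

Bobkov and Volzone \cite{B-V} ran the same arcs for other laws of the couple $(X,Y)$.
The right-hand side of \eqref{P1} is then an integral over a new law of position and
velocity, which they call the spherical cup. It coincides with the original law in the
rotationally invariant case, their main examples being the uniform distribution on a
sphere and the Cauchy measures. In these examples $X$ and $Y$ are no longer independent.

On the unit sphere $S^n$ one can keep independence by moving along great circles.
Let $X$ be uniform on $S^n$, and let $(U,\Theta)$ be uniform on the unit tangent bundle.
Then, for any $C^1$ function $f:S^n\to E$,
\begin{equation}\label{sphere}
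\E\,\Psi(f(X)-\E f(X))\leq \E\,\Psi\Big(\frac{\pi}{2}\,df(U)\Theta\Big).
\end{equation}
This is a standard piece of integral geometry. We recall the argument, since it is the
model for what follows.

\vskip2mm
{\bf Proof.} Join an independent copy $Y$ of $X$ to $X$ by the shortest unit speed
geodesic $\gamma:[0,D]\to S^n$. The symmetry $Y\to-Y$ gives $\E(D\,|\,X)=\frac\pi2$.
The orthogonal group is transitive on unit tangent vectors, so, for any continuous $H$,
\begin{equation}\label{crofton}
\E\int_0^D H(\gamma(t),\gamma'(t))\,dt=\frac\pi2\,\E\,H(U,\Theta).
\end{equation}
Now write $f(X)-\E f(X)=\E\big(\int_0^D df(\gamma)\gamma'\,dt\,|\,X\big)$, apply Jensen's
inequality to the average $\frac2\pi\,\E\big(\int_0^D\cdot\ dt\,|\,X\big)$, and use
\eqref{crofton}. \qed

\vskip2mm
In contrast with \eqref{P2}, the velocity in \eqref{sphere} is bounded. As we shall see,
this makes the inequality sharp for all $L^p$-norms at once.

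Each of the above arguments depends on a large group of symmetries. We ask whether
\eqref{sphere} is in fact a consequence of curvature alone. In other words, does a
manifold whose Ricci curvature is at least that of $S^n$ carry a substitute for the
spherical cup, with exactly the same law of the velocity? Shortest geodesics do not
provide one, because \eqref{crofton} is lost together with the symmetry. Nevertheless,
the answer is affirmative.

\section{{\bf Extension to positively curved manifolds}}\label{RESULTS}

\noindent
From now on, $(M,g)$ is a smooth compact connected Riemannian manifold without boundary,
of dimension $n\geq2$. It is equipped with a probability measure
$d\mu=e^{-W}d\,{\rm vol}$, where $W$ is smooth. We assume the curvature-dimension
condition (cf. \cite{B-G-L})
\begin{equation}\label{CD}
\Ric_N\equiv\Ric+\nabla^2W-\frac{dW\otimes dW}{N-n}\,\geq\,(N-1)\,g
\end{equation}
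for some real $N\in[n,\infty)$. If $N=n$, this means that $W$ is constant and
$\Ric\geq(n-1)g$. That is the main case.

For $N>n$, let $\s_{n,N}$ be the probability measure on the unit ball of $\R^n$ with
density proportional to $(1-|v|^2)^{\frac{N-n}{2}-1}$. Let $\s_{n,n}$ be the uniform
distribution on $S^{n-1}$. These measures are rotationally invariant, so they make sense
on every tangent space. Denote by $\nu$ the probability measure on the tangent bundle $TM$
whose marginal on $M$ is $\mu$ and whose conditional measures are $\s_{n,N}$. For $N=n$,
it is the normalized Liouville measure on the unit tangent bundle.

\begin{theorem}\label{main}
Under the condition \eqref{CD}, for any $C^1$ function $f:M\to E$,
\begin{equation}\label{mainineq}
\int_M\Psi\Big(f-\int_M f\,d\mu\Big)\,d\mu\,\leq\,
\int_{TM}\Psi\Big(\frac\pi2\,df(u)\theta\Big)\,d\nu(u,\theta).
\end{equation}
If $M=S^n$, $N=n$, $E=C(S^n)$, and $\Psi=\psi(\|\cdot\|)$ with any given strictly
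increasing convex function $\psi\geq0$, the factor $\frac\pi2$ cannot be decreased.
\end{theorem}

Behind this inequality there is an identity, in which the coupling does not depend on $f$.

\begin{theorem}\label{repr}
Under the condition \eqref{CD}, one can define on a common probability space a random
point $X$ with law $\mu$ and a random tangent vector $(U,\Theta)$ with law $\nu$ so that,
for every $f\in C^1(M)$,
\begin{equation}\label{identity}
f(X)-\int_M f\,d\mu\,=\,\frac\pi2\,\E\big(df(U)\Theta\,|\,X\big)\quad a.s.
\end{equation}
\end{theorem}

The two-point inequality \eqref{P1} also has a counterpart, and here the Cauchy measures
enter. As in \cite{B-V}, we write $\m_{n,\alpha}$ for the probability measure on $\R^n$
with density proportional to $(1+|v|^2)^{-\alpha}$. Let $\nu^*$ be the measure on $TM$ with
marginal $\mu$ and conditional measures $\m_{n,\alpha}$, where $\alpha=\frac{N+n+1}{2}$.

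\begin{theorem}\label{arcs}
Under the condition \eqref{CD}, there is a random absolutely continuous curve
$\gamma:[0,\frac\pi2]\to M$ with the following properties. Each $\gamma(s)$ has law $\mu$,
the two endpoints are independent, and
\begin{equation}\label{arcineq}
\E\int_0^{\pi/2}H(\gamma(s),\gamma'(s))\,ds\,\leq\,\frac\pi2\int_{TM}H\,d\nu^*
\end{equation}
for any continuous $H:TM\to[0,\infty)$ which is convex on each tangent space.
In particular, for any $C^1$ function $f:M\to E$,
\begin{equation}\label{twopoint}
\int_M\int_M\Psi(f(y)-f(x))\,d\mu(x)\,d\mu(y)\,\leq\,
\int_{TM}\Psi\Big(\frac\pi2\,df(u)v\Big)\,d\nu^*(u,v).
\end{equation}
\end{theorem}

For powers of the norm, we obtain Poincar\'e-type inequalities.

\begin{corollary}\label{Lp}
Assume \eqref{CD}, and let $f:M\to E$ be of class $C^1$. For $p\geq1$,
\begin{equation}\label{Lp1}
\int_M\Big\|f-\int_M f\,d\mu\Big\|^p\,d\mu\,\leq\,
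\Big(\frac\pi2\Big)^p\int_{TM}\|df(u)\theta\|^p\,d\nu.
\end{equation}
For $1\leq p<N+1$, we also have
\begin{equation}\label{Lp2}
\int_M\int_M\|f(x)-f(y)\|^p\,d\mu(x)\,d\mu(y)\,\leq\,
C_{N,p}\,\Big(\frac\pi2\Big)^p\int_{TM}\|df(u)\theta\|^p\,d\nu,
\end{equation}
where
$$
C_{N,p}=\frac{\Gamma(\frac{N+p}{2})\,\Gamma(\frac{N+1-p}{2})}
{\Gamma(\frac N2)\,\Gamma(\frac{N+1}{2})}.
$$
For $M=S^n$, $N=n$ and $E=C(S^n)$, the constant is optimal in \eqref{Lp1} for every $p$,
and in \eqref{Lp2} for $p=1$.
\end{corollary}

Note that $C_{N,1}=1$ and $C_{N,2}=\frac{N}{N-1}$.

The case $p=1$ has a geometric form. Let $\varphi:TM\to[0,\infty)$ be continuous and a
semi-norm on each tangent space, for example a second Riemannian or Finsler metric on $M$.
No relation between $\varphi$ and $g$ is required. Let $d_\varphi(x,y)$ be the infimum of
$\int\varphi(\gamma,\gamma')\,ds$ over all absolutely continuous curves from $x$ to $y$.

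\begin{corollary}\label{segment}
Under the condition \eqref{CD},
\begin{equation}\label{finsler}
\int_M\int_M d_\varphi(x,y)\,d\mu(x)\,d\mu(y)\,\leq\,\frac\pi2\int_{TM}\varphi\,d\nu.
\end{equation}
In particular, if $\Ric\geq(n-1)g$ and $\mu$ is the normalized volume, then, for any
continuous function $w\geq0$ on $M$,
\begin{equation}\label{conformal}
\int_M\int_M\Big(\inf_{\gamma:\,x\to y}\int_\gamma w\Big)\,d\mu(x)\,d\mu(y)\,\leq\,
\frac\pi2\int_M w\,d\mu.
\end{equation}
On $S^n$ with $N=n$, equality holds in \eqref{finsler} whenever the shortest arcs of great
circles minimize the $\varphi$-length, and hence in \eqref{conformal} for $w=1$.
\end{corollary}

By rescaling the metric, the inequalities \eqref{mainineq} and
\eqref{twopoint}--\eqref{conformal} extend to the condition $\Ric_N\geq Kg$, $K>0$,
with $\frac\pi2$ replaced by $\frac\pi2\sqrt{(N-1)/K}$.

For real-valued functions and $N=n$, Theorem \ref{main} can be reduced to \eqref{sphere}
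by the L\'evy--Gromov isoperimetric inequality. The point is that $E$ is arbitrary, so that
symmetrization is not available. Nor is there, in general, a measure preserving contraction
from $S^n$ onto $M$ \cite{A}. We compare our statements with earlier ones in Section
\ref{RELATED}.

The proofs go as follows. After some preliminaries (Section \ref{BACKGROUND}), we let a
diffusion on $M$ roll a unit sphere, and we absorb the excess of curvature in \eqref{CD} by
random reflections (Sections \ref{ROLLING}--\ref{SEMIGROUP}). This turns the curvature
inequality into an exact linear system for each eigenfunction. We then read the process at a
random time built from a Bessel process (Section \ref{CLOCK}). The resulting family of laws
replaces Maurey's arc, and the theorems are derived from it in Sections
\ref{PROOFS}--\ref{ARCS}.

\section{{\bf Background on spherical marginals and Cauchy measures}}\label{BACKGROUND}

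\noindent
For an integer $N$, the measure $\s_{n,N}$ is the projection to $\R^n$ of the uniform
distribution on $S^{N-1}$. In particular, $\s_{n,2n}$ is the marginal considered in
\cite[Section 5]{B-V}. We need a few elementary facts which hold for all real $N\geq n$.
Below, $\chi_d$ denotes a positive random variable with density proportional to
$r^{d-1}e^{-r^2/2}$, and
$$
c=\frac{N-1}{2}\geq\frac12.
$$

\vskip2mm
{\bf Slicing.} Let $\theta$ have law $\s_{n,N}$, and let $a$ be independent of $\theta$,
with density proportional to $(1-a^2)^{\frac N2-1}$ on $(-1,1)$. A change of variables shows that
\begin{equation}\label{slicing}
\big(a,\sqrt{1-a^2}\ \theta\big)\ \ \text{has law}\ \ \s_{n+1,N+1}.
\end{equation}

\vskip2mm
{\bf Relation to Cauchy measures.} Let $\theta,\chi_N,\chi_{N+1}$ be independent. For $N>n$,
the variable $|\theta|^2$ has the beta distribution with parameters $\frac n2$ and
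$\frac{N-n}2$. Hence $\chi_N\theta$ is a standard Gaussian vector in $\R^n$, and this is also
true for $N=n$. Dividing it by $\chi_{N+1}$, we get a Cauchy vector (cf.
\cite[Section 6]{B-V}):
\begin{equation}\label{cauchy}
\frac{\chi_N}{\chi_{N+1}}\,\theta\ \ \text{has law}\ \ \m_{n,\alpha},\qquad
\alpha=\frac{N+n+1}{2}.
\end{equation}
Since $\E\chi_d^p=2^{p/2}\,\Gamma(\frac{d+p}2)/\Gamma(\frac d2)$ for $p>-d$, we have
\begin{equation}\label{moments}
\E\Big(\frac{\chi_N}{\chi_{N+1}}\Big)^p=C_{N,p}\quad(1\leq p<N+1),\qquad
\E\,\frac{\chi_N}{\chi_{N+1}}=1.
\end{equation}

\vskip2mm
{\bf Gegenbauer polynomials and Bessel functions.} Let $G_k$ be the polynomial of degree $k$
such that $G_k(1)=1$ and
\begin{equation}\label{gegode}
(1-a^2)\,G_k''-Na\,G_k'=-k(k+2c)\,G_k.
\end{equation}
We use two classical identities for the modified Bessel functions
\cite[\S\S\,3.32, 3.71]{W}. For $\kappa>0$,
\begin{equation}\label{gegint}
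\int_{-1}^1e^{\kappa a}\,G_k(a)\,(1-a^2)^{\frac N2-1}\,da=
\sqrt\pi\ \Gamma\Big(\frac N2\Big)\Big(\frac2\kappa\Big)^c\,I_{c+k}(\kappa),
\end{equation}
\begin{equation}\label{recur}
I_{\omega-1}(\kappa)-I_{\omega+1}(\kappa)=\frac{2\omega}{\kappa}\,I_\omega(\kappa).
\end{equation}

\vskip2mm
{\bf Bessel processes.} Let $(R_\tau)_{\tau\geq0}$ be the Bessel process of dimension $N+1$,
that is, of index $c$, started at zero. It is continuous and positive for $\tau>0$, and
$R_\tau/\sqrt\tau$ is distributed as $\chi_{N+1}$. Its transition density from $x>0$ to $y>0$
in time $t$ is
\begin{equation}\label{besseldens}
\frac yt\,\Big(\frac yx\Big)^c\,e^{-(x^2+y^2)/2t}\,I_c\Big(\frac{xy}t\Big).
\end{equation}
For $\lambda\geq0$ and $\tau>1$, the Hartman--Watson formula states that
\begin{equation}\label{HW}
\E\Big(\exp\Big\{-\frac\lambda2\int_1^\tau\frac{dr}{R_r^2}\Big\}\,\Big|\,R_1,R_\tau\Big)
=\frac{I_{\sqrt{c^2+\lambda}}\,(\kappa)}{I_c(\kappa)},\qquad
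\kappa=\frac{R_1R_\tau}{\tau-1}.
\end{equation}
We refer to Yor \cite{Y} and to \cite[Chapter XI, \S\,1]{R-Y}.

\section{{\bf Rolling with random reflections}}\label{ROLLING}

\noindent
Put $L=\Delta-\langle\nabla W,\nabla\rangle$. We lift this operator to the compact space
$$
\B=\big\{(u,a,v):\ u\in M,\ a\in\R,\ v\in T_uM,\ a^2+|v|^2\leq1\big\}.
$$
When $N=n$, the last inequality is to be replaced by equality. Write $z=(a,v)$. Let
$\widetilde\nu$ be the probability measure on $\B$ under which $u$ has law $\mu$ and, given
$u$, the vector $z$ has law $\s_{n+1,N+1}$.

If $M=S^n$, then $z$ encodes a second point of the sphere, at distance $\arccos a$ from $u$,
and $v$ points away from it. In general, $z$ plays the role of such a point on an auxiliary
sphere which touches $M$ at $u$. The lifted operator has three parts.

\vskip2mm
{\bf Rolling.} For a vector field $Z$ on $M$, define a vector field on $\B$ by
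$$
D_Z=Z^{\rm hor}+a\,\langle Z,\nabla_v\rangle-\langle Z,v\rangle\,\partial_a.
$$
Here $Z^{\rm hor}$ moves $u$ in the direction $Z$, keeps $a$ fixed, and moves $v$ by parallel
transport. The other two terms generate a rotation of $\R\oplus T_uM$. Given a local
orthonormal frame $(e_i)$, write $D_i=D_{e_i}$ and put
$$
\LL_1=\sum_{i=1}^n\big(D_i^2-D_{\nabla_{e_i}e_i}\big)-D_{\nabla W}.
$$
This does not depend on the frame, because $D_ZD_{Z'}-D_{\nabla_ZZ'}$ is tensorial in $(Z,Z')$.

\vskip2mm
{\bf The extra dimensions.} If $N=n$, put $\LL_2=0$. If $N>n$, let $\partial_\zeta$ be the
derivative in the variable $z$ in the direction
$$
\zeta(u)=\Big(1,\frac{\nabla W(u)}{N-n}\Big)\in\R\oplus T_uM,
$$
and put
$$
\LL_2=(1-|z|^2)\,\partial_\zeta^2-(N-n)\,\langle z,\zeta\rangle\,\partial_\zeta.
$$

\vskip2mm
{\bf Reflections.} Let $S=\Ric_N-(N-1)g$. Choose in a Borel way an orthonormal eigenbasis
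$\ep_1(u),\dots,\ep_n(u)$ of $S$, with eigenvalues $\delta_i(u)$. These are bounded, and
$\delta_i\geq0$ by \eqref{CD}. This is the only use of the curvature assumption. Put
$$
\LL_3F=\frac12\sum_{i=1}^n\delta_i\,(F\circ\sigma_i-F),\qquad
\sigma_i(u,a,v)=\big(u,a,v-2\langle v,\ep_i\rangle\ep_i\big).
$$

\vskip2mm
The operator $\LL=\LL_1+\LL_2+\LL_3$ maps $C^\infty(\B)$ into the bounded Borel functions.

\begin{lemma}\label{symm}
The operator $\LL$ is symmetric on $C^\infty(\B)\subset L^2(\widetilde\nu)$, and the form
$\mathcal E(F)=-\int F\,\LL F\,d\widetilde\nu$ is given by
\begin{equation}\label{form}
\mathcal E(F)=\int\Big[\sum_i(D_iF)^2+(1-|z|^2)(\partial_\zeta F)^2
+\frac14\sum_i\delta_i\,(F\circ\sigma_i-F)^2\Big]\,d\widetilde\nu.
\end{equation}
The middle term is omitted when $N=n$.
\end{lemma}

{\bf Proof.} The flow of $D_Z$ covers the flow of $Z$ and acts by linear isometries between
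the spaces $\R\oplus T_uM$. It therefore preserves the conditional measures of
$\widetilde\nu$, and the formal adjoint of $D_Z$ is
$$
D_Z^*=-D_Z-{\rm div}\,Z+\langle\nabla W,Z\rangle.
$$
Since $\sum_i({\rm div}\,e_i)\,e_i=-\sum_i\nabla_{e_i}e_i$, we have locally
$\LL_1=-\sum_iD_i^*D_i$. With a partition of unity, this gives the symmetry of $\LL_1$ and the
first term in \eqref{form}.

For $N>n$ and $q(z)=(1-|z|^2)^{\frac{N-n}2-1}$, we have
$\LL_2F=q^{-1}\partial_\zeta\big((1-|z|^2)\,q\,\partial_\zeta F\big)$. Integrate by parts in
each fibre. There is no boundary term, as $(1-|z|^2)\,q$ vanishes for $|z|=1$.

Finally, each $\sigma_i$ is an involution which preserves $\widetilde\nu$ and $\delta_i$.
This gives the symmetry of $\LL_3$ and the last term. \qed

\vskip2mm
The next lemma is the reason for the above definitions. For a function $f$ on $M$, we
abbreviate $df(u)v$ to $df(v)$ and regard it as a function on $\B$.

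\begin{lemma}\label{algebra}
For any smooth function $f=f(u)$ and any polynomial $\phi=\phi(a)$,
\begin{align}
\LL f&=Lf,\label{A1}\\
\LL\phi&=(1-a^2)\,\phi''-Na\,\phi',\label{A2}\\
\LL(af)&=a\,Lf-Naf-2\,df(v),\label{A3}\\
\LL(df(v))&=d(Lf)(v)+2a\,Lf+(N-2)\,df(v).\label{A4}
\end{align}
\end{lemma}

{\bf Proof.} We compute at a point where all covariant derivatives of the frame vanish, and
write $v_i=\langle v,e_i\rangle$, $f_i=df(e_i)$. Equality \eqref{A1} follows from $D_Zf=Zf$.

Since $D_ia=-v_i$ and $D_iv_i=a$ at this point,
$$
\LL_1\phi=|v|^2\phi''-na\,\phi'+\langle\nabla W,v\rangle\,\phi',\qquad \LL_3\phi=0.
$$
If $N=n$, then $|v|^2=1-a^2$ and $\nabla W=0$, so we get \eqref{A2}. If $N>n$, we get it by adding
$$
\LL_2\phi=(1-a^2-|v|^2)\,\phi''-\big((N-n)a+\langle\nabla W,v\rangle\big)\,\phi'.
$$
The operators $\LL_2$ and $\LL_3$ commute with multiplication by $f$. Hence
$\LL(af)=a\,Lf+f\,\LL a+2\sum_iD_ia\,D_if$, which is \eqref{A3}.

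Now let $F=df(v)$. Then $D_iF=(\nabla_{e_i}df)(v)+af_i$, and, at the chosen point,
$$
D_i^2F=(\nabla^2_{e_i,e_i}df)(v)+2a\,\nabla^2f(e_i,e_i)-v_if_i.
$$
By Bochner's identity $\sum_i\nabla^2_{e_i,e_i}df=d\Delta f+\Ric(\nabla f,\cdot)$,
\begin{align*}
\LL_1F={}&d(\Delta f)(v)+\Ric(\nabla f,v)+2a\,\Delta f-df(v)\\
&-\nabla^2f(\nabla W,v)-a\,\langle\nabla W,\nabla f\rangle.
\end{align*}
As $F$ is linear in $z$, we also have $\LL_3F=-S(\nabla f,v)$ and, for $N>n$,
$$
\LL_2F=-a\,\langle\nabla W,\nabla f\rangle
-\frac{\langle\nabla W,v\rangle\,\langle\nabla W,\nabla f\rangle}{N-n}.
$$
Add these expressions, using
$d(Lf)(v)=d(\Delta f)(v)-\nabla^2f(\nabla W,v)-\nabla^2W(\nabla f,v)$. The result is
$$
\LL F=d(Lf)(v)+2a\,Lf-df(v)+(\Ric_N-S)(\nabla f,v).
$$
Since $\Ric_N-S=(N-1)g$, this is \eqref{A4}. \qed

\section{{\bf The lifted semigroup}}\label{SEMIGROUP}

\noindent
We want to start the process generated by $\LL$ from $(X,1,0)$, where $X$ has law $\mu$.
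Only the joint law of $X$ and the state at one time $t$ will be needed. This allows us to
avoid regularity questions for the degenerate operator $\LL$.

\begin{lemma}\label{laws}
There is a weakly continuous family $(\Lambda_t)_{t\geq0}$ of probability measures on
$M\times\B$ such that, if $(X,U,a,v)$ has law $\Lambda_t$, the following holds.

$a)$ The point $X$ has law $\mu$ and is independent of $a$. Moreover,
$\E\,G_k(a)=e^{-k(k+2c)t}$ for all $k\geq0$.

$b)$ For some probability measure $\varrho_t$ on $[-1,1]$, the law of $(U,a,v)$ is the image
of $\nu\otimes\varrho_t$ under the map $((u,\theta),a)\to(u,a,\sqrt{1-a^2}\,\theta)$.

$c)$ Let $Lf=-\lambda f$ with $\lambda>0$, $f\neq0$, and put $\omega=\sqrt{c^2+\lambda}$,
$\lambda_\pm=(\omega\pm1)^2-c^2$. Then $\omega-1\geq c$, and
\begin{equation}\label{beta}
\E\big(f(U)\,|\,X\big)=e^{-\lambda t}f(X),\qquad
\E\big(df(U)v\,|\,X\big)=\beta(t)f(X),
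\end{equation}
where $\beta(t)=-\frac{\lambda}{2\omega}\,\big(e^{-\lambda_-t}-e^{-\lambda_+t}\big)$.
\end{lemma}

{\bf Proof.} The form \eqref{form} comes from a non-positive symmetric operator, so it is
closable. It satisfies $\mathcal E(\phi\circ F)\leq\mathcal E(F)$ for all smooth $\phi$ with
$|\phi'|\leq1$. Hence its closure is a Dirichlet form, and the Friedrichs extension of $\LL$
generates a symmetric positivity preserving semigroup $\PP_t$ on $L^2(\widetilde\nu)$; see
\cite[Theorems 3.1.1 and 1.4.1]{F-O-T}. On any finite-dimensional $\LL$-invariant subspace of
$C^\infty(\B)$, it is the matrix exponential $e^{t\LL}$. In particular, $\PP_t1=1$, and $\PP_t$
is given by a Markov kernel.

Let $\phi_j(a)$ be the multiple of $(1+a)^j$ with $\widetilde\nu$-integral one. Define
probability measures $\Lambda_t^j$ on $M\times\B$ by
$$
\int h\otimes F\ d\Lambda_t^j=\int_\B h(u)\,\phi_j(a)\,\PP_tF\ d\widetilde\nu,
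\qquad h\in C(M),\ F\in C(\B).
$$
For smooth $F$, this is a Lipschitz function of $t$ with constant
$\|h\|_\infty\|\LL F\|_\infty$. Such products span a dense subspace of $C(M\times\B)$. By
compactness and a diagonal argument, there is a subsequence along which $\Lambda_t^j$ converges
weakly for every $t$, and the limit $\Lambda_t$ is weakly continuous in $t$.

Under $\phi_j\,\widetilde\nu$, the point $u$ has law $\mu$, while $(a,v)\to(1,0)$ in
probability, by \eqref{slicing}. Thus $X$ has law $\mu$ under $\Lambda_t$. If $F$ belongs to a
finite-dimensional $\LL$-invariant subspace of $C^\infty(\B)$, then $\PP_tF$ is continuous, and
in the limit
\begin{equation}\label{pole}
\E\big(F(U,a,v)\,|\,X\big)=(e^{t\LL}F)(X,1,0).
\end{equation}

Take $F=G_k(a)$. By \eqref{A2} and \eqref{gegode}, the right-hand side of \eqref{pole} is the
constant $e^{-k(k+2c)t}$. Since polynomials are dense in $C[-1,1]$, this proves $a)$.

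By the symmetry of $\PP_t$, the marginal of $\Lambda_t^j$ on $\B$ is
$(\PP_t\phi_j)\,\widetilde\nu$. By \eqref{A2}, the density $\PP_t\phi_j$ is a polynomial in $a$.
In view of \eqref{slicing}, this marginal has the form described in $b)$. The measures of this
form constitute a weakly compact set, so $b)$ follows.

The first equality in \eqref{beta} follows from \eqref{A1} and \eqref{pole}. For the second, we
write \eqref{A3}--\eqref{A4} as
$$
\LL\begin{pmatrix}af\\ df(v)\end{pmatrix}
=\big(J-(\lambda+1)\,{\rm Id}\big)\begin{pmatrix}af\\ df(v)\end{pmatrix},\qquad
J=\begin{pmatrix}-2c&-2\\ -2\lambda&2c\end{pmatrix}.
$$
Here $J^2=4\omega^2\,{\rm Id}$, so that
$e^{tJ}=\cosh(2\omega t)\,{\rm Id}+\frac{\sinh(2\omega t)}{2\omega}\,J$. At the point $(X,1,0)$,
the two functions take the values $f(X)$ and $0$. Hence \eqref{pole} gives
$$
\E\big(df(U)v\,|\,X\big)=-\frac\lambda\omega\,e^{-(\lambda+1)t}\sinh(2\omega t)\,f(X).
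$$
This equals $\beta(t)f(X)$, because $\lambda_\pm=\lambda+1\pm2\omega$.

The left-hand side is bounded uniformly in $t$. Therefore $\lambda_-\geq0$, that is,
$|\omega-1|\geq c$. But $\omega-1>c-1\geq-c$, and so $\omega-1\geq c$. \qed

\vskip2mm
The last inequality is the Lichnerowicz bound $\lambda\geq N$.

\section{{\bf The Bessel clock}}\label{CLOCK}

\noindent
If $B$ is a Euclidean Brownian motion and $\tau=1/\cos^2s$, the couple $(B_1,B_\tau\cos s)$ is
distributed as the points of Maurey's arc at times $0$ and $s$. The direction of $B$ is a
spherical Brownian motion, run with a clock determined by $|B|$. We use the same clock on $M$.

Let $R$ be the Bessel process from Section \ref{BACKGROUND}. For $0<s<\frac\pi2$, put
$$
\tau=\frac1{\cos^2s},\qquad A_s=\frac12\int_1^\tau\frac{dr}{R_r^2},\qquad
\xi=R_1,\qquad\eta=R_\tau\cos s.
$$
Both $\xi$ and $\eta$ are distributed as $\chi_{N+1}$. With $\kappa$ as in \eqref{HW}, we have
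\begin{equation}\label{clock}
\kappa=\frac{\xi\eta\cos s}{\sin^2s},\qquad
\frac{dA_s}{ds}=\frac{\tan s}{\eta^2}=\frac1\kappa\cdot\frac{\xi}{\eta\sin s}.
\end{equation}
Given $R$, choose $(X,U,a,v)$ according to the law $\Lambda_{A_s}$. Denote the resulting
probability and expectation by $\P_s$ and $\E_s$. They depend measurably on $s$, by the weak
continuity of $\Lambda_t$. Define
$$
V=\frac{\xi}{\eta\sin s}\,v=\ell\,\Theta,\qquad\text{where}\quad
\ell=\frac{\xi\sqrt{1-a^2}}{\eta\sin s},\quad\Theta=\frac{v}{\sqrt{1-a^2}}.
$$

The two lemmas of this section correspond to the two steps of Maurey's proof. First, the law of
position and velocity does not depend on $s$.

\begin{lemma}\label{stationary}
Under $\P_s$, we have $|a|<1$ a.s., and $\ell$ is distributed as the ratio $\chi_N/\chi_{N+1}$
of independent variables. The point $X$ has law $\mu$ and is independent of $\ell$. The couple
$(U,\Theta)$ has law $\nu$ and is independent of $\ell$. In particular, $(U,V)$ has law $\nu^*$.
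\end{lemma}

We do not claim that $\ell$ is independent of the triple $(X,U,\Theta)$.

\vskip2mm
{\bf Proof.} By Lemma \ref{laws} $a)$ and \eqref{HW} with $\lambda=k(k+2c)$,
$$
\E_s\big(G_k(a)\,|\,\xi,\eta\big)=\frac{I_{c+k}(\kappa)}{I_c(\kappa)},\qquad k\geq0.
$$
Comparing with \eqref{gegint}, we see that the conditional law of $a$ has density
$$
\frac{(\kappa/2)^c}{\sqrt\pi\,\Gamma(\frac N2)\,I_c(\kappa)}\ e^{\kappa a}\,(1-a^2)^{\frac N2-1}.
$$
In particular, $|a|<1$ a.s. By \eqref{besseldens}, the density of $(\xi,\eta)$ at $(x,y)$ is
proportional to
$$
(xy)^{c+1}\exp\Big\{-\frac{x^2+y^2}{2\sin^2s}\Big\}\,I_c\Big(\frac{xy\cos s}{\sin^2s}\Big).
$$
In the product, the Bessel functions cancel. As $2c+1=N$, the density of $(\xi,\eta,a)$ is
proportional to
$$
(xy)^N\,(1-a^2)^{\frac N2-1}\exp\Big\{-\frac{x^2+y^2-2axy\cos s}{2\sin^2s}\Big\}.
$$
Change variables to $x_1=xa\in\R$ and $x_2=x\sqrt{1-a^2}>0$. Then
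$x^N(1-a^2)^{\frac N2-1}dx\,da=x_2^{N-1}dx_1\,dx_2$, and the density becomes
$$
\exp\Big\{-\frac{(x_1-y\cos s)^2}{2\sin^2s}\Big\}\cdot
x_2^{N-1}\exp\Big\{-\frac{x_2^2}{2\sin^2s}\Big\}\cdot y^Ne^{-y^2/2}.
$$
After integration over $x_1$, we find that $\xi\sqrt{1-a^2}/\sin s$ and $\eta$ are independent and
distributed as $\chi_N$ and $\chi_{N+1}$. Their ratio is $\ell$.

Given $R$, the point $X$ has law $\mu$ and is independent of $a$, by Lemma \ref{laws} $a)$.
Hence $X$ is independent of $(R,a)$. In the same way, Lemma \ref{laws} $b)$ shows that
$(U,\Theta)$ has law $\nu$ and is independent of $(R,a)$. It remains to note that $\ell$ is a
function of $(R,a)$, and to apply \eqref{cauchy}. \qed

\vskip2mm
Secondly, $V$ acts as the velocity of $U$. Let $\rho_s$ be the law of $(X,U)$ under $\P_s$.
Let $\rho_0$ be the law of $(X,X)$, and put $\rho_{\pi/2}=\mu\otimes\mu$.

\begin{lemma}\label{leibniz}
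For any function $\Phi=\Phi(x,u)$ in $C^1(M\times M)$ and any $s\in[0,\frac\pi2]$,
\begin{equation}\label{continuity}
\int\Phi\,d\rho_s-\int\Phi\,d\rho_0=\int_0^s\E_r\big[d_u\Phi(X,U)\,V\big]\,dr.
\end{equation}
\end{lemma}

{\bf Proof.} By Lemma \ref{stationary} and \eqref{moments}, $\E_r|V|\leq1$. So both sides are
continuous in $\Phi$ for the $C^1$-norm. Eigenfunction expansions of smooth functions converge in
this norm. It is therefore enough to consider $\Phi=h(x)f(u)$, where $h$ is smooth and
$Lf=-\lambda f$. If $\lambda=0$, then $f$ is constant, and both sides vanish. Let $\lambda>0$.

We keep the notation of Lemma \ref{laws} $c)$. Since $\omega-1\geq c$, we have
$\lambda_\pm\geq0$ and $\sqrt{c^2+\lambda_\pm}=\omega\pm1$. For $0<s<\frac\pi2$, the formulas
\eqref{HW} and \eqref{recur} give
$$
\E\big(\beta(A_s)\,|\,\xi,\eta\big)
=-\frac\lambda{2\omega}\,\frac{I_{\omega-1}(\kappa)-I_{\omega+1}(\kappa)}{I_c(\kappa)}
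=-\frac\lambda\kappa\,\frac{I_\omega(\kappa)}{I_c(\kappa)}
=-\frac\lambda\kappa\,\E\big(e^{-\lambda A_s}\,|\,\xi,\eta\big).
$$
The ratio $\xi/\eta$ is integrable, because $\E\eta^{-2}<\infty$. Hence, by \eqref{beta} and
\eqref{clock},
\begin{align*}
\E_s\big[h(X)\,df(U)V\big]
&=\E\Big[\frac{\xi}{\eta\sin s}\,\beta(A_s)\Big]\int hf\,d\mu\\
&=\E\Big[-\lambda\,\frac{dA_s}{ds}\,e^{-\lambda A_s}\Big]\int hf\,d\mu.
\end{align*}
The expression in the last brackets has constant sign. By Fubini's theorem, the right-hand side
of \eqref{continuity} thus equals
\begin{equation}\label{integrated}
\big(\E\,e^{-\lambda A_s}-1\big)\int hf\,d\mu.
\end{equation}
By the first equality in \eqref{beta}, so does the left-hand side.

Finally, let $s\to\frac\pi2$. Then $\kappa\to0$ in probability, by \eqref{clock}. The ratio
$I_\omega(\kappa)/I_c(\kappa)$ is at most one and tends to zero with $\kappa$, since $\omega>c$.
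Hence $\E\,e^{-\lambda A_s}\to0$, and \eqref{integrated} tends to $-\int hf\,d\mu$. As
$\int f\,d\mu=0$, this is the left-hand side of \eqref{continuity} for $s=\frac\pi2$. \qed

\section{{\bf Bounded velocities. Proof of Theorems \ref{main} and \ref{repr}}}\label{PROOFS}

\noindent
To pass from the Cauchy vector $V=\ell\,\Theta$ to the bounded vector $\Theta$, we use $\ell$
as a density. This is the analogue of parametrizing an arc by its length.

\vskip2mm
{\bf Proof of Theorem \ref{repr}.} Define a measure $Q$ on $M\times TM$ by
$$
\int F\,dQ=\frac2\pi\int_0^{\pi/2}\E_s\big[\ell\,F(X,U,-\Theta)\big]\,ds.
$$
By Lemma \ref{stationary} and \eqref{moments}, $\E_s\ell=1$, so $Q$ is a probability measure.
Since $\ell$ is independent of $X$, the first marginal of $Q$ is $\mu$. Since $\ell$ is
independent of $(U,\Theta)$ and $\s_{n,N}$ is symmetric, the second marginal is $\nu$. For
$\Phi=h(x)f(u)$ and $s=\frac\pi2$, Lemma \ref{leibniz} reads
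$$
\int hf\,d\mu-\int h\,d\mu\int f\,d\mu=\frac\pi2\int h(x)\,df(u)\theta\ dQ(x,u,\theta).
$$
As $h\in C^1(M)$ is arbitrary, \eqref{identity} holds for a triple with law $Q$. \qed

\vskip2mm
{\bf Proof of Theorem \ref{main}.} The values of $f$ and $df$ lie in a separable closed subspace
of $E$. Applying \eqref{identity} to the compositions of $f$ with countably many linear functionals
which separate its points, we extend this identity to $f:M\to E$. The conditional Jensen inequality
then gives \eqref{mainineq}.

For the last assertion, we smooth the Kuratowski embedding of the sphere. Fix $0<r<1$, and define
$f:S^n\to C(S^n)$ by
\begin{equation}\label{example}
f(x)(y)=\arcsin\big(r\langle x,y\rangle\big),\qquad y\in S^n.
\end{equation}
This function is smooth and odd. So it has mean zero, and $\|f(x)\|=\arcsin r$ for all $x$. If
$\theta$ is a unit vector orthogonal to $u$, then
$\langle\theta,y\rangle^2\leq1-\langle u,y\rangle^2$. Hence
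$$
\|df(u)\theta\|=\max_{y\in S^n}\frac{r\,|\langle\theta,y\rangle|}{\sqrt{1-r^2\langle u,y\rangle^2}}=r,
$$
the maximum being attained at $y=\theta$. If \eqref{mainineq} holds with a factor $C>0$ in place
of $\frac\pi2$, then $\psi(\arcsin r)\leq\psi(Cr)$. Thus $\arcsin r\leq Cr$, and letting $r\to1$,
we get $C\geq\frac\pi2$. \qed

\vskip2mm
Let us record three immediate consequences. Since $|\Theta|\leq1$, the identity \eqref{identity} gives
$$
\Big|f-\int f\,d\mu\Big|\leq\frac\pi2\,\|\nabla f\|_\infty,
$$
which contains the Bonnet--Myers bound ${\rm diam}\,M\leq\pi$.

Next, a coordinate of a vector with law $\s_{n,N}$ has moments
$\E\,\theta_1^{2k}=(2k-1)!!/\E\chi_N^{2k}\leq(2k-1)!!\,N^{-k}$. So, for real-valued $f$ with mean zero,
$$
\int_Me^f\,d\mu\leq\int_M\exp\Big\{\frac{\pi^2}{8N}\,|\nabla f|^2\Big\}\,d\mu.
$$

Lastly, $\s_{n,N}$ is invariant under changes of sign of the coordinates. If $E$ has Rademacher
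type 2 with constant $T_2$, it follows that, for any measurable orthonormal frame $(e_i)$,
$$
\int_M\Big\|f-\int f\,d\mu\Big\|^2d\mu\leq
\frac{\pi^2\,T_2^2}{4N}\int_M\sum_{i=1}^n\|df(e_i)\|^2\,d\mu.
$$

\section{{\bf Random arcs. Proof of Theorem \ref{arcs} and of the corollaries}}\label{ARCS}

\noindent
Equality \eqref{continuity} is a continuity equation. To turn it into a random curve, we use the
superposition principle \cite[Theorem 8.2.1]{A-G-S} in the following form.

\begin{lemma}\label{super}
Let $(\rho_s)_{0\leq s\leq T}$ be a weakly continuous family of probability measures on $\R^d$.
Suppose that $\partial_s\rho_s+{\rm div}(B_s\rho_s)=0$ in the sense of distributions, where the
vector field $B_s(y)$ is Borel in $(s,y)$ and $\int_0^T\!\int|B_s|^2\,d\rho_s\,ds<\infty$. Then
there is a random absolutely continuous curve $Y$ such that $Y(s)$ has law $\rho_s$ for every $s$
and, almost surely, $Y'(s)=B_s(Y(s))$ for almost all $s$.
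\end{lemma}

{\bf Proof of Theorem \ref{arcs}.} Embed $M$ smoothly in a Euclidean space. Under the measure
$\frac2\pi\,ds\,d\P_s$, take a regular conditional law of $V$ given $(s,X,U)=(s,x,u)$, and let
$b_s(x,u)\in T_uM$ be its mean. By Jensen's inequality in each tangent space and Lemma
\ref{stationary}, any $H$ as in the theorem satisfies
\begin{equation}\label{jensen}
\int_0^{\pi/2}\!\!\int H(u,b_s(x,u))\,d\rho_s\,ds\leq
\int_0^{\pi/2}\E_s\,H(U,V)\,ds=\frac\pi2\int H\,d\nu^*.
\end{equation}
For $H=|v|^2$, the right-hand side is finite, by \eqref{moments}. Lemma \ref{leibniz} shows that
$\rho_s$ is weakly continuous on $[0,\frac\pi2]$ and solves the continuity equation with the field
$B_s(x,u)=(0,b_s(x,u))$, extended by zero outside $M\times M$.

Let $Y$ be the curve from Lemma \ref{super}. It lies in the closed set $M\times M$ at all rational
times, and hence at all times. Its first component is constant. Denote the second one by $\gamma$.
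Since $\rho_0$ is supported on the diagonal, $Y(s)=(\gamma(0),\gamma(s))$. Thus every $\gamma(s)$
has law $\mu$, and the endpoints have joint law $\rho_{\pi/2}=\mu\otimes\mu$. The left-hand sides of
\eqref{jensen} and \eqref{arcineq} coincide, which proves \eqref{arcineq}.

Maurey's argument now applies to $\gamma$. Namely,
$$
\Psi\Big(f\Big(\gamma\Big(\frac\pi2\Big)\Big)-f(\gamma(0))\Big)\leq
\frac2\pi\int_0^{\pi/2}\Psi\Big(\frac\pi2\,df(\gamma(s))\,\gamma'(s)\Big)\,ds.
$$
Taking expectations and using \eqref{arcineq} with $H(u,v)=\Psi(\frac\pi2\,df(u)v)$, we arrive at
\eqref{twopoint}. \qed

\vskip2mm
{\bf Proof of Corollary \ref{Lp}.} Take $\Psi=\|\cdot\|^p$ in Theorems \ref{main} and \ref{arcs}.
By \eqref{cauchy}--\eqref{moments},
$$
\int\|df(u)v\|^p\,d\nu^*=C_{N,p}\int\|df(u)\theta\|^p\,d\nu.
$$
The optimality in \eqref{Lp1} is part of Theorem \ref{main}. By Jensen's inequality, the left-hand
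side of \eqref{Lp2} is at least that of \eqref{Lp1}. So the constant in \eqref{Lp2} cannot be
smaller than $(\frac\pi2)^p$, and $C_{N,1}=1$. \qed

\vskip2mm
{\bf Proof of Corollary \ref{segment}.} The distance $d_\varphi(\gamma(0),\gamma(\frac\pi2))$ does not
exceed $\int_0^{\pi/2}\varphi(\gamma,\gamma')\,ds$. Apply \eqref{arcineq} with $H=\varphi$, and note
that $\int\varphi\,d\nu^*=\int\varphi\,d\nu$ by \eqref{cauchy}--\eqref{moments}. The choice
$\varphi(u,v)=w(u)|v|$ gives \eqref{conformal}. The equality cases follow from \eqref{crofton}. \qed

\section{{\bf Comparison with earlier results}}\label{RELATED}

\noindent
For real-valued $f$, the right-hand side of \eqref{mainineq} is the integral of a convex
non-decreasing function of $|\nabla f|$. When $N=n$, the L\'evy--Gromov inequality \cite{Gr} and the
rearrangement method of B\'erard and Meyer \cite{B-M} therefore reduce \eqref{mainineq} to
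\eqref{sphere}. We do not regard this scalar case as new. Theorem \ref{main} extends this
consequence of the L\'evy--Gromov comparison to vector-valued functions, and the functions
\eqref{example} show that in the wider class nothing is lost for any $p$.

For matrix-valued and non-commutative functions, moment inequalities under the Bakry--\'Emery
condition were obtained by Junge and Zeng \cite{J-Z} and by Huang and Tropp \cite{H-T}. They rely on
the structure of the trace and correspond to $N=\infty$. The inequality of Ivanisvili, van Handel and
Volberg \cite{I-H-V} holds for every Banach space, on the discrete cube. Like \eqref{mainineq}, it is
deduced from an exact representation by Jensen's inequality.

On manifolds, a standard route to Poincar\'e inequalities with general targets is the segment inequality
of Cheeger and Colding \cite{C-C}. It gives \eqref{conformal} with a constant which grows exponentially
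with $n$. Corollary \ref{segment} gives the best constant and allows the integrand to depend on the
direction. On the other hand, the inequality in \cite{C-C} is local and concerns integrals along shortest
geodesics, so it is not contained in ours.

A contraction from $S^n$ onto $M$ which preserves the normalized volume would transfer \eqref{sphere}
to $M$, since a linear contraction is an average of orthogonal maps. E. Milman \cite{M} conjectured that
such a map exists if $M$ is diffeomorphic to $S^n$ and $\Ric\geq(n-1)g$. This was proved for $n=2$ by
Aryan, Han and Zhu \cite{A-H-Z}. It is false for $n\geq4$, as shown by Aryan \cite{A}, who also reports a
counterexample of Lin, Wang and Xu for $n=3$; see \cite{D-M} for related obstructions in the Gaussian
setting. Theorem \ref{main} shows that this consequence of the conjecture holds in all dimensions, with no
assumption on the topology.

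The Gaussian velocity is recovered in the limit. If $M$ is compact and $\Ric+\nabla^2W\geq g$, then
$\Ric_N\geq K_Ng$ with $K_N\to1$ as $N\to\infty$. Moreover, $\sqrt{N-1}/\chi_{N+1}\to1$ in $L^1$. So the
rescaled inequality \eqref{twopoint} turns into \eqref{P1}, with two independent points of $M$ on the
left and a standard Gaussian tangent vector on the right. (One first takes a Lipschitz $\Psi$ and then
uses monotone approximation.) This limiting form can also be approached through Bismut's formula
\cite{Bi}, and we claim no priority for it. It gives neither bounded velocities nor the sharp constants
for $S^n$.

Several ingredients of the proof are classical. The fields $D_Z$ describe Cartan's rolling on the unit
sphere or, equivalently, parallel transport in the metric cone over $M$ (cf. Gallot \cite{Ga}). The
operator $\LL_2$ is suggested by the description of $\Ric_N$ through warped products (cf. Lott \cite{L}).
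On average, the reflections produce a damped parallel transport, as in \cite{Bi}. Such a transport was
represented as a conditional expectation, in a different way, by Elworthy and Yor \cite{E-Y}. For us it is
essential that the damping is an average of isometries, since this keeps the law of the velocity exact.
The passage from an evolution of measures to curves in Section \ref{ARCS} is in the spirit of the heat flow
transport of Kim and Milman \cite{K-M}.

One natural question is left open. On $S^n$, great circles run at constant speed give \eqref{twopoint}
with $D\theta$ in place of $\frac\pi2\,v$. Here $\theta$ is a uniform unit vector, and $D$ is independent
of it and distributed as the distance between two independent uniform points of $S^n$. We do not know
whether this form holds on every manifold with $\Ric\geq(n-1)g$. If it does, the constant in \eqref{Lp2}
for $N=n$ and $p>1$ can be replaced by $\E D^p$.

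\end{document}
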